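# The three-point Secant method with full memory: general convergence for real and complex entire functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The three-point Secant method has been reported, on numerical evidence, to converge almost always. It can nevertheless be caught by an attracting cycle for an open set of functions. This paper shows that the obstruction disappears when old points are retained, which gives the derivative-free method of Opitz and Larkin. Two or more distinct starting points are fixed arbitrarily, and the arithmetic may be real or complex. The method then finds a simple root, with order at least two, for an open dense set of entire functions in the topology of locally uniform convergence. For almost every entire function it does so unless its iterates are unbounded. The same alternative holds for each given entire function with simple zeros, after multiplication by almost any factor $e^{\chi}$ with $\chi$ entire.

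## 1. Introduction

The local behaviour of the classical root-finding methods is well understood, but from a poor starting point they can oscillate indefinitely. Newton's method for $x^3-2x+2$ has the attracting cycle $0,1,0,\dots$, and the Secant method has attracting cycles of period four (Garijo and Jarque, 2019). These failures survive every small change of the function and of the starting points.

A method is called generally convergent if it succeeds for an open dense set of data. McMullen (1987) proved that no rational iteration in one complex variable is generally convergent for polynomials of a given degree four or higher. The two best known simultaneous methods are not generally convergent either, namely those of Weierstrass (Reinke *et al.*, 2023) and of Ehrlich and Aberth (Grabbel *et al.*, 2026). Positive results for complex polynomials have been obtained by modifying Newton's method, using complex conjugation (Shub and Smale, 1986) or a new random step length at every iteration (Sumi, 2021).

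Tiruneh (2019) studied a three-point Secant method of order 1.84. It stays in real arithmetic, and in his experiments it found roots of algebraic and transcendental equations on which the Newton and Secant methods fail. His formula is equivalent to the linear fractional interpolation of Jarratt and Nudds (1965). The extension to any number of points is due to Opitz (1958) and Larkin (1980, 1981); see Cassel (2020) for a recent account. When all points are kept, the local order is two, the largest possible with one function value per step (Brent *et al.*, 1973). Neumaier and Schäfer (1985) studied monotone convergence of this method to real roots of real polynomials.

This paper proves a global form of Tiruneh's observation for the method that keeps all its points. For almost every real or complex entire function, **bounded iterates converge to a root**. Cycles, quasi-periodic motion and bounded chaos are thus excluded together. General convergence on the space of entire functions follows. Two starting points suffice, and nothing is assumed about their position, the growth of the function or the number of its zeros. No earlier theorem of this kind for a classical method is known to the author.

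The proof weights each zero by a residue. This device is classical and underlies the method of Jenkins and Traub (1970). The argument here compares the expansion of volume in the space of weights with the number of possible histories of the iteration, and shows that distant zeros cannot upset the comparison.

## 2. Method development

Tiruneh treats the slope $(y-y_0)/(x-x_0)$ as a linear function of $y$. This amounts to fitting a linear fractional function to $y=f(x)$ at three points. Put $g=1/f$ and denote divided differences by square brackets. If $X$ is the zero of the fitted function, then $(z-X)g(z)$ agrees with a linear function at the three points. Its second divided difference vanishes, which gives

$$x_{n+1}=x_n+\frac{g[x_{n-2},x_{n-1}]}{g[x_{n-2},x_{n-1},x_n]}.\tag{1}$$

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and fix distinct starting points $x_0,\dots,x_s\in\mathbb K$, where $s\ge1$. Keeping all points gives the Opitz–Larkin iteration

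$$D_n=g[x_0,\dots,x_n],\qquad h_n=\frac{D_{n-1}}{D_n}\quad(n\ge1),\qquad x_{n+1}=x_n+h_n\quad(n\ge s).\tag{2}$$

For $s=1$, the first step is a Secant step and the second is (1). Step $n$ costs one value of $f$ and $O(n)$ arithmetic operations. Should a point be repeated, divided differences are taken in the confluent sense.

The iteration *succeeds* if it reaches a simple zero exactly, or converges to a simple zero $r$ with $|x_n-r|\le Cq^{2^n}$ for some $q<1$. The function $f$ is *regular* if all the $x_n$ are defined and distinct, and $f(x_n)\ne0$ and $D_n\neq0$ for every $n\geq 0$.

Let $\mathcal H$ be the space of entire functions with Taylor coefficients in $\mathbb K$, with the topology of locally uniform convergence on $\mathbb C$. Let $\mathcal P_M\subset\mathcal H$ consist of the polynomials of degree at most $M$. A Borel subset of $\mathcal H$ is *thin* if, for some $M$, it meets every coset $f+\mathcal P_M$ in a set of Lebesgue measure zero. A subset of a countable union of thin sets is *negligible*. This is a strong form of the notion of "almost every" of Hunt *et al.* (1992).

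By Fubini's theorem, a negligible set has probability zero for every random entire function whose Taylor coefficients are independent and have densities on $\mathbb K$. An example is $f_0+\delta\sum\zeta_kz^k/\sqrt{k!}$, with any $f_0\in\mathcal H$, any $\delta>0$ and independent standard Gaussian $\zeta_k$.

**Theorem 1.** *Fix distinct $x_0,\dots,x_s\in\mathbb K$, with $s\ge1$.*

*(a) Every $f\in\mathcal H$ outside a negligible set is regular, and the iteration (2) either succeeds or is unbounded.*

*(b) Let $F\in\mathcal H$ have only simple zeros in $\mathbb C$, none of them a starting point. For every $\chi\in\mathcal H$ outside a negligible set, the same conclusion holds for $f=Fe^{\chi}$.*

**Theorem 2.** *For the same starting points, the iteration (2) succeeds for all $f$ in an open dense subset of $\mathcal H$.*

The factor $e^\chi$ in part (b) does not change the roots, and it can be arbitrarily close to 1 on any given disc.

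### *2.1 Proof of convergence near a root*

Write $\omega_n(z)=\prod_{j=0}^n(z-x_j)$. For entire $\varphi$ define

$$E_n(\varphi)=(\varphi g)[x_0,\dots,x_n]/D_n .$$

Substituting $\varphi(z)=\varphi(x_n)+(z-x_n)\varphi[z,x_n]$ gives

$$E_n(\varphi)=\varphi(x_n)+h_nE_{n-1}(\varphi[\cdot,x_n]).\tag{3}$$

For $n\ge1$ we have $(fg)[x_0,\dots,x_n]=0$. Thus $E_n(f)=0$, and the same substitution before division by $D_n$ gives

$$f(x_n)D_n+D_{n-1}E_{n-1}(f[\cdot,x_n])=0.\tag{4}$$

Equation (3) also gives

$$E_n(z)=x_{n+1}\quad(n\ge s),\qquad E_n\big((z-x_n)^2\big)=0\quad(n>s).\tag{5}$$

Let $\|\varphi\|=\max_{|z|\le\Delta}|\varphi(z)|$, and use the dual norm for functionals. Evaluation at $r$ is denoted by $\delta_r$.

**Lemma 1.** *Let $r_0$ be a simple zero of $f_0$, with $|r_0|<\Delta$. There is $\epsilon_*>0$ with the following property. If $f$ is sufficiently near $f_0$, if $r$ is its zero near $r_0$, and if $\|E_n-\delta_r\|<\epsilon_*$ for some $n\ge s$, then the iteration succeeds.*

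*Proof.* Put $\epsilon_n=\|E_n-\delta_r\|$ and $x=x_{n+1}$. By (5), $|x-r|\le\Delta\epsilon_n$. If $x=r$, there is nothing more to prove. Otherwise $f(x)=(x-r)f[r,x]$, with $f[r,x]$ bounded away from zero.

The maximum principle gives $\|\varphi[\cdot,x]\|\le C\|\varphi\|$, so

$$E_n(\varphi[\cdot,x])=\varphi[r,x]+O(\epsilon_n\|\varphi\|).$$

By (4), $D_{n+1}\ne0$ and $h_{n+1}=-(x-r)(1+O(\epsilon_n))$. Equation (3) now yields $E_{n+1}(\varphi)=\varphi(r)+O(\epsilon_n^2\|\varphi\|)$. Hence $\epsilon_{n+1}\le C\epsilon_n^2$, uniformly for $f$ near $f_0$, and induction completes the proof. ∎

Let $\mathcal G$ be the interior of the set of functions for which the iteration succeeds. For a positive integer $\rho$, let $B_\rho$ be the Borel set of regular functions, with only simple zeros, for which

$$|x_n|\le\rho\quad(n\ge0),\qquad 1/\rho\le|h_n|\le\rho\quad(n\ge1).$$

**Lemma 2.** *A regular function with only simple zeros and bounded iterates belongs to $\mathcal G$ or to some $B_\rho$.*

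*Proof.* Choose $\rho$ bounding all $|x_n|$ and $|h_n|$, and take $\Delta=5\rho$. Then $\|\varphi[\cdot,x_n]\|\le\|\varphi\|/(2\rho)$. Since $\|E_0\|=1$, induction in (3) gives

$$\|E_n\|\le2,\qquad \|E_n-\delta_{x_n}\|\le|h_n|/\rho.\tag{6}$$

If $\inf|h_n|>0$, then $f\in B_\rho$ after $\rho$ is increased. Otherwise there is a subsequence along which $h_n\to0$ and $x_n$ tends to a point $r$. Along it $E_n\to\delta_r$ in norm, and so $f(r)=0$. For fixed $n$, both $E_n$ and this zero depend continuously on $f$. Lemma 1 therefore gives $f\in\mathcal G$. ∎

**Lemma 3.** *The functions that are not regular or have a multiple zero form a negligible set. For $F$ as in Theorem 1(b), so do the $\chi$ for which $Fe^\chi$ is not regular.*

*Proof.* The function $f+c$ has a multiple zero for only countably many constants $c$.

For regularity, fix $n$. Consider the family $f+q$, or $Fe^{\chi+q}$, where $q$ runs over the complex polynomials of degree at most $n$. Some member is regular through index $n$. To see this, choose the values $g(x_j)$ successively. The number $D_j$ is a nonconstant affine function of $g(x_j)$. All but countably many choices therefore make $g(x_j)$ and $D_j$ nonzero and make $x_{j+1}$ different from the earlier points and from the zeros of $F$. Interpolation of the chosen values, or of the appropriate logarithms, supplies $q$.

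The parameters that are regular through index $n$ are obtained from $\mathbb C^{n+1}$ by successively removing the zero sets of $\omega_{j-1}(x_j)$, of the function value at $x_j$, and of $D_j$, for $j\le n$. Each function is holomorphic on the connected open set left by the earlier removals, and is not identically zero there. Its zero set is null, meets $\mathbb R^{n+1}$ in a null set, and has connected complement. Taking the union over $n$ proves the lemma. ∎

### *2.2 Proof that bounded oscillation is exceptional*

It remains to show that each $B_\rho$ is small. The following proposition supplies finite-dimensional families that meet it in null sets.

**Proposition.** *Let $f_*\in B_\rho$. There exist a radius $R$, an open neighbourhood $V$ of $f_*$, a finite-dimensional normed space $U\neq\{0\}$ over $\mathbb K$, a linear map $b\mapsto\psi_b$ from $U$ to $\mathcal H$, and $\varepsilon>0$, with these properties.*

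*(i) All $f\in V$ have the same number $N$ of zeros in $|z|<R$, all simple, and no zeros on $|z|=R$.*

*(ii) Let $f_c\in V$ depend analytically on $c$ in an open ball of $U$. Suppose that its zeros in $|z|<R$ do not depend on $c$, and that its directional derivatives satisfy*

$$|\partial_bf_c-f_*\psi_b|\le\varepsilon\|b\|\quad\text{on }|z|\le2R\tag{7}$$

*for all $b$ and $c$. Then $Z=\{c:f_c\in B_\rho\}$ has Lebesgue measure zero.*

*Proof.* We choose first $R$, then a time $m\ge\max(s,2)$, and finally $V$ and $\varepsilon$. The constants $C,C_0,C_1,C_2,K_0,K\geq 1$ depend only on $f_*$ and $\rho$. Constants written $C_R$ may also depend on $R$, but not on $m$. The values of $C$ and $C_R$ may change from line to line.

**Step 1. Estimates independent of $R$.** Choose $R_0\in(3\rho,4\rho)$ so that $f_*$ has no zero on $|z|=R_0$. Work in a neighbourhood of $f_*$ in which

- $\|f\|$, taken with $\Delta=5\rho$, and $|f(x_0)|^{-1}$ are bounded;
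- the number of zeros in $|z|<R_0$ is constant;
- $|f'|$ is bounded below at these zeros.

For $f\in B_\rho$ in this neighbourhood,

$$C^{-1}\rho^{-k}\le|D_k|\le C\rho^k.\tag{8}$$

Define the *weight* of a zero $r$ at time $k$ by

$$W_k(r)=-\frac1{f'(r)\,\omega_k(r)}.$$

The divided difference of $1/(z-r)$ on $x_0,\dots,x_k$ equals $-1/\omega_k(r)$. Applying (6) to $f(z)/(z-r)$ therefore gives

$$|\omega_k(r)|^{-1}\le C|D_k|\qquad(|r|<R_0).\tag{9}$$

Put $\lambda_k=\max\{1,\ \sup_{f(r)=0}|r-x_k|^{-1}\}$. We have $\lambda_k\le\prod 5\rho/|r-x_k|$, the product being over the zeros in $|z|<R_0$, because each factor is at least one. By (8) and (9),

$$\lambda_0\lambda_1\cdots\lambda_k\le K_0^k\qquad(k\ge1).\tag{10}$$

This bound controls iterates that pass very near a zero without being captured.

**Step 2. Separation of the distant zeros.** Choose $R>5\rho$ so that $f_*$ has no zero on $|z|=R$ and

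$$\theta=4\rho/R\quad\text{satisfies}\quad\theta K^3<1.$$

Here $K$ is specified in Steps 4 and 5 in terms of constants independent of $R$.

Shrink the neighbourhood so that (i) holds and $|g|\le C_R$ on $|z|=R$. The zeros $r_1,\dots,r_N$ then depend analytically on $f$, and we may assume $C_R^{-1}\le|f'(r_i)|\le C_R$. Write $W_{k,i}=W_k(r_i)$ and $W_k=(W_{k,i})_{i\le N}$.

If $|r_i|\ge R_0$, then $|W_{k,i}/D_k|\le C_R2^{-k}$ by (8). Together with (9), this gives, for sufficiently large $m$,

$$\sum_i|W_{k,i}|(1+|r_i|)^2\le C_0|D_k|\qquad(k\ge m),\tag{11}$$

where $C_0$ is independent of $R$. The residue theorem gives

$$D_kE_k(z^l)=\sum_iW_{k,i}r_i^l+S_{k,l},\qquad S_{k,l}=\frac1{2\pi i}\oint_{|z|=R}\frac{z^lg(z)}{\omega_k(z)}\,dz.\tag{12}$$

We shall use only $l=0,1$ for $k\ge m$, and $l=2$ for $k>m$.

Let $Q$ be the function obtained from $z^2g/\omega_m$ by subtracting its principal parts in $|z|<R$. Equivalently, $Q$ is its Cauchy integral over $|z|=R$. Put $\|Q\|_*=\max_{|z|\le R/2}|Q|$, so that $\|Q\|_*\le C_R(4/R)^m$.

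For the stated $k$ and $l$, the principal parts contribute a rational function of order $O(z^{-2})$ to the integrand in (12). Its integral vanishes. Hence

$$S_{k,l}=\frac1{2\pi i}\oint_{|z|=R/2}\frac{Q(z)\,z^{l-2}}{\prod_{j=m+1}^k(z-x_j)}\,dz.\tag{13}$$

On this circle $|z-x_j|\ge R/4$. By (8),

$$|S_{k,l}|\le C_R\theta^k|D_k|.\tag{14}$$

In particular, (12) with $l=0$ and large $k$ shows that $N\ge1$.

**Step 3. Perturbations that change only the weights.** If $\mathbb K=\mathbb C$, let $U=\mathbb C^N$. If $\mathbb K=\mathbb R$, let $U$ be the real space of vectors $b\in\mathbb C^N$ with $b_j=\overline{b_i}$ whenever $r_j=\overline{r_i}$. In both cases use the maximum norm.

For $b\in U$, and with the zeros and iterates of $f_*$, put

$$\gamma_b(z)=\sum_i\frac{b_i}{f_*'(r_i)(z-r_i)}+\pi_b(z).$$

Choose the polynomial $\pi_b\in\mathcal P_{m-2}$ and a scalar $\nu_b$ so that

$$\gamma_b(x_j)=\nu_b/f_*(x_j)\qquad(0\le j<m).$$

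These are $m$ linear equations in $m$ unknowns. They have a unique solution, linear in $b$, because $D_{m-1}\ne0$. Define $\psi_b=-f_*\gamma_b\in\mathcal H$.

For small $t$, the function $f_*/(1-t\psi_b)$ is holomorphic on $|z|\le2R$, and its reciprocal is $1/f_*+t\gamma_b$. This perturbation has three properties.

- The values at $x_0,\dots,x_{m-1}$ change by a common factor, so $x_0,\dots,x_m$ do not move.
- The zeros $r_i$ do not move, and $W_{m,i}$ is multiplied by $1+tb_i$.
- The function $Q$ does not change, since $z^2\gamma_b/\omega_m$ is rational, has all its poles in $|z|<R$, and vanishes at infinity.

Take a local branch of $u=\log W_m$. The map $f\mapsto(u,Q)$ is analytic near $f_*$ for the maximum norm on $|z|\le2R$. We have just shown that its derivative at $f_*$ in the direction $f_*\psi_b$ is $(b,0)$.

By continuity of the derivative, $V$ and $\varepsilon$ can be chosen so that $\|u(f)-u(f_*)\|<1$ on $V$ and every family in (ii) satisfies

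$$\|\partial_bu-b\|\le\tfrac12\|b\|,\qquad\|\partial_bQ\|_*\le\tfrac12R^{-m}\|b\|.$$

Fix such a family. Since the ball is convex, $c\mapsto u$ is an analytic diffeomorphism onto an open subset of a translate of $U$. Marking a second member of the family by a tilde, we also have

$$\|Q-\tilde Q\|_*\le R^{-m}\|u-\tilde u\|.$$

Equations (13) and (8) now give, for any two parameters in $Z$,

$$\frac{|S_{k,l}-\tilde S_{k,l}|}{\max(|D_k|,|\tilde D_k|)}\le C_R\theta^k\Big(\|u-\tilde u\|+\sum_{j=m+1}^k|x_j-\tilde x_j|\Big).\tag{15}$$

Likewise, with $d$ denoting differentiation with respect to $u$, at points of $Z$ we have

$$\frac{\|dS_{k,l}\|}{|D_k|}\le C_R\theta^k\Big(1+\sum_{j=m+1}^k\|dx_j\|\Big).\tag{16}$$

**Step 4. Counting histories.** Give each step $h_k$ a label. In the real case the label is its sign. In the complex case it records which of three fixed sectors of angle $2\pi/3$ contains $h_k$. For parameters in $Z$, equal labels imply

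$$|h_k+\tilde h_k|\ge|h_k\tilde h_k|^{1/2}\ge1/\rho.\tag{17}$$

The steps $h_{m+1},\dots,h_n$ have at most $C\Gamma^{n-m}$ label sequences on $Z$, where

$$\Gamma=3\quad(\mathbb K=\mathbb C),\qquad\Gamma=(2^L-1)^{1/L}<2\quad(\mathbb K=\mathbb R),$$

and $L=2\rho^2+1$. Indeed, $L$ consecutive positive steps would have total length greater than $2\rho$, which is impossible in $[-\rho,\rho]$.

*We claim that a parameter in $Z$ is determined by these labels and by $W_n$.*

On $\mathbb C\setminus\{0\}$ use the invariant distance $\ell(a,b)=|\operatorname{Log}(a/b)|$. It satisfies

$$\frac{|a-b|}{\max(|a|,|b|)}\le\ell(a,b)\le\frac{2|a-b|}{\min(|a|,|b|)}.\tag{18}$$

Take two parameters in $Z$ with equal labels. Put

$$w_k=\max_i\ell(W_{k,i},\tilde W_{k,i}),\qquad\xi_k=|x_k-\tilde x_k|.$$

Thus $w_m=\|u-\tilde u\|$. For $m<k\le n$, let $\eta_k$ be the maximum of the left side of (15) over $l=0,1,2$.

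Write $\mu_l=E_k(z^l)$. By (11), (12) and (18),

$$|D_k\mu_l-\tilde D_k\tilde\mu_l|\le\max(|D_k|,|\tilde D_k|)\,(2C_0w_k+\eta_k)\qquad(l=0,1,2).$$

Here $\mu_0=\tilde\mu_0=1$, and the other moments are bounded by (6). Dividing by whichever of $D_k$ and $\tilde D_k$ has the larger modulus gives $|\mu_l-\tilde\mu_l|\le C(w_k+\eta_k)$.

The identities (5) allow one step to be reversed:

$$h_k^2=\mu_1^2-\mu_2,\qquad x_k=\mu_1-h_k.$$

By (17), $|h_k-\tilde h_k|\le\rho|h_k^2-\tilde h_k^2|$. Consequently

$$\xi_k\le C_1(w_k+\eta_k).\tag{19}$$

Since $W_{k-1,i}=(r_i-x_k)W_{k,i}$, inequalities (18) and (19) give

$$w_{k-1}\le(1+2C_1)\lambda_k\tilde\lambda_k(w_k+\eta_k).\tag{20}$$

Require $K\ge(1+2C_1)K_0^2$, and suppose that $w_n=0$. Put $T=\sum_{k=m+1}^nK^k\eta_k$. Iterating (20) and using (10) gives $w_j\le T$ for $m\le j\le n$. Then (19) gives $\xi_j\le2C_1T$ for $m<j\le n$. Substitution in (15) yields

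$$T\le C_R\sum_{k>m}k(K\theta)^k\;T.$$

For sufficiently large $m$, the factor multiplying $T$ is less than one. Thus $T=0$, so $u=\tilde u$. This proves the claim.

**Step 5. Expansion of volume.** Let $\kappa=\dim_{\mathbb R}\mathbb K$. Since $\Gamma<2^\kappa$, there is $\tau\in(0,1)$, depending only on $\rho$ and $\mathbb K$, such that $(2-\tau)^\kappa>\Gamma$.

At a point of $Z$, let $J_k=d\log W_k$. This is a $\mathbb K$-linear map of $U$, and $J_m=I$. Put $v_k=\big((r_i-x_k)^{-1}\big)_i\in U$, so that $\|v_k\|\le\lambda_k$. Then

$$J_{k+1}=J_k+v_{k+1}\,dx_{k+1}.$$

By (5) and (12), the next iterate satisfies

$$\sum_iW_{k,i}(r_i-x_{k+1})+S_{k,1}-x_{k+1}S_{k,0}=0.$$

Differentiation gives $dx_{k+1}=\alpha_kJ_k+\beta_k$, where

$$\alpha_k(b)=\frac1{D_k}\sum_iW_{k,i}(r_i-x_{k+1})b_i,\qquad\beta_k=\frac{dS_{k,1}-x_{k+1}\,dS_{k,0}}{D_k}.$$

By (11), $\|\alpha_k\|\le\rho C_0$. The factors $r_i-x_{k+1}$ cancel when $\alpha_k$ is applied to $v_{k+1}$, and this gives the central identity

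$$\alpha_k(v_{k+1})=\frac1{D_k}\sum_iW_{k,i}=1-\frac{S_{k,0}}{D_k}.\tag{21}$$

Put $C_2=\rho C_0+1$, and require also $K\ge(1+C_2)K_0$. We prove by induction on $k\ge m$ that $J_k$ is invertible and that $a_k=dx_{k+1}J_k^{-1}$ satisfies

$$\|a_k\|\le C_2,\qquad|a_k(v_{k+1})-1|\le\tau.\tag{22}$$

Assume this for $m\le j<k$. Then $J_{j+1}=(I+v_{j+1}a_j)J_j$, and

$$(I+v_{j+1}a_j)^{-1}=I-\frac{v_{j+1}a_j}{1+a_j(v_{j+1})}.$$

Each factor and its inverse have norm at most $(1+C_2)\lambda_{j+1}$. By (10), $\|J_j^{\pm1}\|\le K^j$ for $m\le j\le k$, and $\|dx_j\|\le K^j$ for $m<j\le k$. Hence (16) and (10) give

$$\lambda_{k+1}\|\beta_kJ_k^{-1}\|\le C_R\,k(\theta K^3)^k.$$

For sufficiently large $m$, this bound and $C_R\theta^k$ are both at most $\tau/2$ for all $k\ge m$. Since $a_k=\alpha_k+\beta_kJ_k^{-1}$, equations (14) and (21) give (22).

Now $\det(I+v_{k+1}a_k)=1+a_k(v_{k+1})$, and therefore

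$$|\det\nolimits_{\mathbb K}J_n|\ge(2-\tau)^{n-m}\quad\text{on }Z.\tag{23}$$

Every condition imposed on $m$ involves only $C_R$, $K$, $\theta$ and $\tau$. Thus $m$ can be fixed before Step 3, as required.

**Step 6. Comparison.** The vectors $W_n$ lie in the multiplicative group $U\cap(\mathbb C\setminus\{0\})^N$. Give this group the measure that is Lebesgue measure on $U$ in logarithmic coordinates.

By (8), (11) and $|\omega_n(r_i)|\le(2R)^{n+1}$, we have $\big|\log|W_{n,i}|\big|\le C_Rn$ on $Z$. The image $W_n(Z)$ therefore lies in a set of measure at most $C_Rn^N$.

The map $u\mapsto W_n$ is analytic near every point of $u(Z)$. By Step 4, $u(Z)$ is a union of at most $C\Gamma^{n-m}$ Borel sets on which this map is injective. The change of variables formula and (23) give

$$\operatorname{meas}u(Z)\le C_R\,n^N\left(\frac{\Gamma}{(2-\tau)^\kappa}\right)^{n-m}.$$

The right side tends to zero as $n\to\infty$. Hence $Z$ has measure zero. ∎

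### *2.3 Proof of the theorems*

*Proof of Theorem 1.* By Lemmas 2 and 3, only the sets $B_\rho$ need to be considered. Since $\mathcal H$ is separable and metrizable, any open cover of $B_\rho$ has a countable subcover. It is therefore enough to treat $B_\rho\cap V$ for a sufficiently small neighbourhood $V$ of each $f_*\in B_\rho$.

For (b), approximate $\psi_b$ by a Taylor section $q_b$ of a fixed high degree $M$. After shrinking $V$, we have

$$|fq_b-f_*\psi_b|\le\varepsilon\|b\|\quad\text{on }|z|\le2R,\qquad f\in V.$$

For any $\chi$, the family $f_c=Fe^{\chi+q_c}$ has fixed zeros, and it satisfies (7) wherever it lies in $V$. By the Proposition, it meets $B_\rho\cap V$ for a null set of $c$. Fubini's theorem and translation invariance in $\mathcal P_M$ show that $\{\chi:Fe^\chi\in B_\rho\cap V\}$ is thin.

For (a), put $P_f=\prod_{i=1}^N(z-r_i)$ for $f\in V$. This time let $q_b$ be a Taylor section, of high degree $M-N$, of the entire function $f_*\psi_b/P_{f_*}$. After shrinking $V$, each family $f+P_fq_c$ with $f\in V$ satisfies the hypotheses of (ii) wherever it lies in $V$. As before, $B_\rho\cap V$ is null in every affine space $f+P_f\mathcal P_{M-N}$.

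Within a coset of $\mathcal P_M$, the intersections of these spaces with $V$ are the fibres of the map $f\mapsto P_f$. This map is a submersion, since a variation $\varphi$ of $f$ moves $r_i$ by $-\varphi(r_i)/f'(r_i)$, and polynomials of degree less than $N$ already give all variations of $P_f$. Fubini's theorem in local coordinates shows that $B_\rho\cap V$ is thin. ∎

The proof of (a) shows slightly more: outside a negligible set, a function with bounded iterates belongs to $\mathcal G$.

*Proof of Theorem 2.* A nonempty open set $O\subset\mathcal H$ is not negligible. Indeed, for $f_0\in O$ and small $\delta$, it contains every function $f_0+\delta\sum\zeta_kz^k/k!$ with $|\zeta_k|\le1$, and the $\zeta_k$ may be taken independent and uniformly distributed. Thus $O$ either meets $\mathcal G$ or contains a regular $f$ with unbounded iterates.

In the second case, choose $R\ge\max_{j\le s}|x_j|$ so that $O$ contains all functions sufficiently close to $f$ on $|z|\le R$. Let $n$ be the first index with $|x_n|>R$, and put

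$$\hat f(z)=f(z)-f(x_n)\frac{\omega_{n-1}(z)}{\omega_{n-1}(x_n)}\left(\frac z{x_n}\right)^p.$$

For large $p$, the function $\hat f$ belongs to $O$, has the same iterates $x_0,\dots,x_n$, and has a simple zero at $x_n$.

For a function near $\hat f$, either the $n$th iterate is the nearby simple zero, or the term $j=n$ dominates both sums in

$$E_n(\varphi)=\frac{\sum_j\varphi(x_j)g(x_j)/\omega_n'(x_j)}{\sum_jg(x_j)/\omega_n'(x_j)}.$$

In the latter case $E_n$ is close to evaluation at that zero, and Lemma 1 applies. Hence $\hat f\in O\cap\mathcal G$, and the open set $\mathcal G$ is dense. ∎

## 3. Application Examples

### *3.1 Given equations and random polynomials*

The functions $x^5-x+1$ and $10xe^{-x^2}-1$ are among those on which Tiruneh (2019) observed failure of the Newton and Secant methods. Both have only simple complex zeros. Theorem 1(b) applies to them in real arithmetic, from any two distinct starting points that are not roots. After one random choice of the factor $e^\chi$, the iteration (2) almost surely converges to a real root of the original equation, provided that it stays bounded.

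There is also a consequence for polynomials of high degree with a fixed number of starting points.

**Corollary.** *Let $f_d$ be the Taylor section of degree $d$ of a random entire function whose coefficients are independent and have densities on $\mathbb K$. Fix the starting points and $\rho>0$. With probability tending to one as $d\to\infty$, the iteration (2) for $f_d$ succeeds or leaves the disc $|z|\le\rho$.*

*Proof.* Almost surely, the entire function either belongs to $\mathcal G$ or is regular with an iterate outside the disc. In either case the conclusion holds throughout a neighbourhood of that function, and hence for all sufficiently large $d$. ∎

### *3.2 Divergent cases*

**The three-point method.** Neither theorem holds for (1). Let $f$ be the odd real polynomial of degree at most 11 determined by the following Hermite data for $g=1/f$.

| $x$ | $\pm1$ | $\pm6$ | $\pm15$ |
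|---|---|---|---|
| $g(x)$ | $\mp53$ | $\pm347$ | $\pm437$ |
| $g'(x)$ | $280$ | $35/2$ | $7$ |

For a triple of points, let $\omega$ be its monic node polynomial, $D$ the second divided difference of $g$, and $X$ the next iterate. Let $G(z)=A+B/(z-X)$ be the interpolant of $g$. The iterate satisfies $\sum_j(x_j-X)g(x_j)/\omega'(x_j)=0$, and moving a data point along the graph of $G$ leaves $X$ unchanged. Hence

$$\frac{\partial X}{\partial x_j}=\frac{(x_j-X)\big(g'(x_j)-G'(x_j)\big)}{D\,\omega'(x_j)}.$$

Table 1. Three steps of the iteration (1).

| Triple | $D$ | $X$ | $G'$ at the three points | Partial derivatives of $X$ |
|---|---|---|---|---|
| $1,\ 6,\ 15$ | $-5$ | $-1$ | $280,\ 160/7,\ 35/8$ | $0,\ -1/6,\ -1/15$ |
| $6,\ 15,\ -1$ | $-2$ | $-6$ | $35/2,\ 40/7,\ 504/5$ | $0,\ -3/32,\ -4$ |
| $15,\ -1,\ -6$ | $-8/3$ | $-15$ | $56/5,\ 360/7,\ 1120/9$ | $9/64,\ 15,\ 55/16$ |

Since $f$ is odd, the points $1,6,15,-1,-6,-15$ form a cycle. The derivative of each half of the cycle is

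$$\begin{pmatrix}0&-1/6&-1/15\\0&2/3&83/480\\0&-5/24&-407/1536\end{pmatrix}.$$

Its largest absolute row sum is $403/480<1$, so the cycle is attracting. For every real or complex entire function near $f$, the iteration (1) started at $1,6,15$ therefore stays bounded and away from the roots. By Theorem 1, the iteration (2) from the same points does this only for a negligible set of functions.

**The exceptional set and unbounded iterates.** Take $f(z)=z^2+1$ with two real starting points, and put $t_n=(x_n-i)/(x_n+i)$. The remainders in (12) vanish for $l=0,1$, and one obtains $t_{n+1}=t_0t_1\cdots t_n$. Thus $t_{n+1}=t_n^2$ for $n\ge2$, which is angle doubling on the unit circle. The iterates are bounded exactly when this orbit stays away from $t=1$. This happens for an uncountable null set of values of $t_2$, so bounded failure can occur.

The unbounded alternative cannot be removed from Theorem 1(b), since $F$ may have no zeros. Nor can it be removed from the real case of Theorem 1(a). For example, $\cosh z+\frac14\sum\zeta_kz^k/k!$ has no real zero when all $\zeta_k\in[-1,1]$.

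## 4. Conclusion

Retaining all previous points changes the global behaviour of the three-point Secant method. The three-point formula can oscillate for an open set of functions. With full memory and any two distinct starting points, bounded iterates converge with order at least two for almost every real or complex entire function, and the method succeeds on an open dense set of entire functions.

The reason is that each step has Jacobian determinant close to 2 in the logarithms of the weights, while reversing a step requires only the choice of a square root. Along bounded non-convergent orbits, volume grows faster than the number of possible histories.

The results concern exact arithmetic and entire functions. They do not cover equations with finite singularities, such as $\log x=0$, and they do not settle convergence from two starting points within the polynomials of one fixed degree. In Theorem 2, an unbounded orbit is captured by a perturbation that creates a distant root, so the choice of topology matters. Whether unbounded orbits are negligible in the complex case of Theorem 1(a) remains open.
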